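\documentclass{article}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\cLS}{c_{\mathrm{LS}}}
\newcommand{\Id}{\mathbf{I}_d}

\title{An Elementary Proof of Time-Independent\\ Generalization Bounds for SGLD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the time-independent information-theoretic generalization bound of Futami and Fujisawa for stochastic gradient Langevin dynamics (SGLD) with smooth and dissipative losses.
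We distribute the displacement accumulated before the last $K$ iterations equally among those iterations.
The output then becomes the initial point plus the sum of $K$ Gaussian channel outputs, so the chain rule for mutual information has only $K$ terms, however long the algorithm has run.
A second-moment estimate completes the proof.
No Fokker--Planck equation, functional inequality, stationary distribution, or coupling is needed.
The theorem follows under weaker hypotheses, with explicit constants that do not involve a logarithmic Sobolev constant.
We also recover stability in Kullback--Leibler divergence and a bound for the case in which the training loss is used for evaluation.
\end{abstract}

\section{Introduction}
Stochastic gradient Langevin dynamics (SGLD)~\cite{welling,raginsky} adds Gaussian noise to each step of stochastic gradient descent.
The noise limits how much the output reveals about the training data, which makes SGLD a standard model for studying generalization in non-convex learning.

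The \emph{information-theoretic analysis} of \citet{russo} and \citet{xu} reduces the generalization error to the mutual information (MI) between the output and the dataset.
\citet{pensia} bounded this MI by treating each iteration as a Gaussian channel and applying the chain rule.
Their argument is short, but it pays for every iteration, so for a fixed step size $\eta$ the bound diverges with the number of iterations $T$.

\emph{Time-independent} bounds for smooth and dissipative losses have needed heavier tools.
\citet{farghly} used reflection coupling and obtained a bound that deteriorates as $\eta\to0$.
\citet{futami} proved the bound $\mathcal{O}(\sqrt{(\eta T\wedge1)/n})$ for a sample of size $n$.
They followed the Kullback--Leibler (KL) divergence between two runs through the Fokker--Planck (FP) equation, using a logarithmic Sobolev inequality (LSI), parametrix estimates for densities, and time reversal.
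\citet{dadi} later obtained time-independent bounds from isoperimetric inequalities, either for the iterates themselves or in combination with the regularizing effect of Gaussian convolution.

In this paper, we show that the argument of \citet{pensia} proves the theorem of \citet{futami} after one change of variables.
The iterates satisfy, for every $1\le K\le T$,
\begin{align}\label{eq:identity}
W_T=W_0+\sum_{t=T-K}^{T-1}\Big(W_{t+1}-W_t+\frac{W_{T-K}-W_0}{K}\Big).
\end{align}
Each summand is a function of the past plus fresh Gaussian noise.
The chain rule therefore pays for only $K$ channels (Lemma~\ref{lem:window}).
If $\eta K$ is of constant order and the iterates have bounded second moments (Lemma~\ref{lem:moment}), the total cost is bounded (Theorem~\ref{thm:main}).
The complete proof is in Sections~\ref{sec:proof} and~\ref{sec:lemmas}.
The idea of spreading a displacement over many noise injections comes from work on Harnack inequalities and differential privacy~\cite{atw,feldman,at}; Section~\ref{sec:related} explains the relation.

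We also give two supplements, neither of which is used in the main proof: a KL stability bound (Proposition~\ref{prop:stability}) and a generalization bound for the training loss (Corollary~\ref{cor:train}).

\section{Preliminaries}

\subsection{Problem settings and the SGLD algorithm}
We follow the notation of \citet{futami}, with $\wedge$ for minimum and $\vee$ for maximum.
The dataset $S=(Z_1,\dots,Z_n)$ consists of independent samples from a distribution $\mu$ on $\mathcal{Z}$.
A loss $l:\mathbb{R}^d\times\mathcal{Z}\to\mathbb{R}$ defines the risks $L_\mu(w)\coloneqq\E_{Z\sim\mu}\,l(w,Z)$ and $L_S(w)\coloneqq\frac1n\sum_{i=1}^n l(w,Z_i)$.
Training uses a differentiable loss $f$, possibly different from $l$, whose risks are denoted by $F_\mu$ and $F_S$.
For a mini-batch $B\subset\{1,\dots,n\}$ of size $k$, let $F(w,B)\coloneqq\frac1k\sum_{i\in B}f(w,Z_i)$.

\paragraph{The algorithm.}
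With step size $\eta>0$ and inverse temperature $\beta>0$, SGLD is the recursion
\begin{align}\label{eq:sgld}
W_{t+1}=W_t-\eta G_t+\sqrt{2\eta/\beta}\,\xi_t,\qquad G_t\coloneqq\nabla F(W_t,B_t).
\end{align}
Here $B_t$ is a uniformly random mini-batch, $\xi_t\sim\mathcal{N}(0,\Id)$, and $S$, $W_0$, the $B_t$, and the $\xi_t$ are mutually independent.
Let $\mathcal{F}_t$ be the $\sigma$-field generated by $S$, $W_0$, all the mini-batches, and $\xi_0,\dots,\xi_{t-1}$.
Then $W_0,\dots,W_t$ and $G_t$ are $\mathcal{F}_t$-measurable, and $\xi_t$ is independent of $\mathcal{F}_t$.

\subsection{Expected generalization error and known bounds}
The quantity to be bounded is
\begin{align*}
\gen(\mu,P_{W|S};L)\coloneqq\E[L_\mu(W)-L_S(W)],
\end{align*}
and $\gen(\mu,P_{W|S};F)$ is defined in the same way from $f$.

\paragraph{Information-theoretic tools.}
Like \citet{futami}, we start from the standard reduction to the MI.
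Its short proof is recalled in Appendix~\ref{app:train}.
\begin{assump}[Sub-Gaussian losses]\label{asm:subg}
There is $\sigma_g^2>0$ with $\log\E_Z\,e^{\lambda(l(w,Z)-L_\mu(w))}\le\lambda^2\sigma_g^2/2$ for all $w\in\mathbb{R}^d$ and $\lambda\in\mathbb{R}$.
\end{assump}
\begin{thm}[\citet{russo}; \citet{xu}]\label{thm:xr}
Under Assumption~\ref{asm:subg}, every algorithm $P_{W|S}$ satisfies
$|\gen(\mu,P_{W|S};L)|\le\sqrt{2\sigma_g^2\,I(W;S)/n}$.
\end{thm}
Besides the chain rule and the data-processing inequality~\cite{cover}, we use two textbook facts.
For any fixed distribution $Q$ and any $v>0$,
\begin{align}\label{eq:facts}
I(X;Y|H)\le\E\,\KL(P_{Y|X,H}|Q),\qquad
\KL\big(\mathcal{N}(u,v\Id)|\mathcal{N}(u',v\Id)\big)=\frac{\|u-u'\|^2}{2v}.
\end{align}
The first holds because its right-hand side equals $I(X;Y|H)+\E\,\KL(P_{Y|H}|Q)$.

\paragraph{The time-independent bound.}
The training loss is subject to two conditions, with constants $M,m,b>0$.
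\begin{assump}[Smoothness]\label{asm:smooth}
$\|\nabla f(w,z)-\nabla f(\bar w,z)\|\le M\|w-\bar w\|$ for all $w,\bar w,z$.
\end{assump}
\begin{assump}[Dissipativity]\label{asm:diss}
$\nabla f(w,z)\cdot w\ge m\|w\|^2-b$ for all $w,z$.
\end{assump}
The following is the theorem that we reprove.
In its statement, $\cLS>0$ is an LSI constant of the Gibbs distribution $\pi\propto e^{-\beta F_S}$, treated as a constant of the problem.
We will use only that it is positive.
\begin{thm}[\citet{futami}, Theorem~4]\label{thm:ff}
Let Assumptions~\ref{asm:subg}--\ref{asm:diss} hold and let $W_0\sim\mathcal{N}(0,s^2\Id)$.
If $\beta\ge2/m$, $0<\eta<1\wedge\frac{m}{5M^2}\wedge4\beta\cLS$, and $T\in\mathbb{N}$, then
\begin{align}\label{eq:ff}
|\gen(\mu,P_{W_T|S};L)|\le\sqrt{\frac{2c_1\sigma_g^2}{n}\Big(1\wedge\frac{\eta T}{4\beta\cLS}\Big)(V_\nabla+c_2)}
\end{align}
for positive constants $c_1,c_2,V_\nabla$ determined by $\{M,m,b,d,\beta,s^2\}$.
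\end{thm}

\section{Time-independent generalization error bound via the chain rule}
We state the result in Section~\ref{sec:main}, derive it from two lemmas in Section~\ref{sec:proof}, and prove the lemmas in Section~\ref{sec:lemmas}.
Section~\ref{sec:stability} discusses stability.

\subsection{Main result}\label{sec:main}
\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:diss} hold, let $\E\|W_0\|^2<\infty$, and set
\begin{align*}
R^2\coloneqq\E\|W_0\|^2\vee\frac{3b+2d/\beta}{m}.
\end{align*}
For all $\beta>0$, $0<\eta\le\frac{m}{2M^2}$, and $T\in\mathbb{N}$,
\begin{align}\label{eq:mi}
I(W_T;S)\le4\beta M^2R^2\Big(\eta T\wedge\frac2M\Big).
\end{align}
If Assumption~\ref{asm:subg} also holds, then
\begin{align}\label{eq:gen}
|\gen(\mu,P_{W_T|S};L)|\le\sqrt{\frac{8\sigma_g^2\beta M^2R^2}{n}\Big(\eta T\wedge\frac2M\Big)}.
\end{align}
\end{thm}
Theorem~\ref{thm:main} contains Theorem~\ref{thm:ff}.
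Its hypotheses are weaker, and $\eta T\wedge\frac2M\le(c\vee\frac2M)(1\wedge\frac{\eta T}{c})$ for every $c>0$.
Taking $c=4\beta\cLS$ and $\E\|W_0\|^2=ds^2$, we obtain Eq.~\eqref{eq:ff} with
\begin{align*}
c_1=4\beta\cLS\vee\frac2M,\qquad c_2=4\beta M^2R^2,
\end{align*}
whatever nonnegative value is assigned to $V_\nabla$.
The factor $4\beta\cLS$ is also present in the original $c_1$~\cite[Section~3.2]{futami}.
Here it serves only to match the form of Eq.~\eqref{eq:ff}.
The bound in Eq.~\eqref{eq:mi} grows at most linearly in each of $d$ and $\beta$, whereas the estimate of $\cLS$ used in~\cite{futami,raginsky} is exponential in both.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The first lemma needs neither smoothness nor dissipativity.
The second is a standard moment estimate (cf.~\cite{raginsky,farghly}), which we prove for completeness.
\begin{lem}\label{lem:window}
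Let $1\le K\le T$ and $D\coloneqq W_{T-K}-W_0$. Then
\begin{align*}
I(W_T;S)\le\frac{\beta\eta}{4}\sum_{t=T-K}^{T-1}\E\Big\|\frac{D}{\eta K}-G_t\Big\|^2.
\end{align*}
\end{lem}
\begin{lem}\label{lem:moment}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\eta M\le1/2$ and, for all $t\ge0$,
\begin{align*}
\E\|W_t\|^2\le R^2,\qquad \E\|G_t\|^2\le(2MR)^2.
\end{align*}
\end{lem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $I(W_0;S)=0$, assume $T\ge1$.
Choose $K\coloneqq T\wedge\lceil1/(\eta M)\rceil$, so that $\eta K\le\eta T\wedge\frac2M$.
Either $K=T$ and $D=0$, or $\eta K\ge1/M$.
In both cases $\|D\|/(\eta K)\le M\|D\|$.
By Lemma~\ref{lem:moment} and the triangle inequality in $L^2$, each expectation in Lemma~\ref{lem:window} is at most $(2MR+2MR)^2$.
Hence $I(W_T;S)\le4\beta M^2R^2\,\eta K$, which gives Eq.~\eqref{eq:mi}.
Theorem~\ref{thm:xr} then gives Eq.~\eqref{eq:gen}.
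\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:window} and~\ref{lem:moment}}\label{sec:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:window}]
Put $j\coloneqq T-K$. For $j\le t<T$, the summand in Eq.~\eqref{eq:identity} is
\begin{align*}
Y_t\coloneqq U_t+\sqrt{2\eta/\beta}\,\xi_t,\qquad U_t\coloneqq D/K-\eta G_t.
\end{align*}
Let $H_t\coloneqq(W_0,Y_j,\dots,Y_{t-1})$, with $H_j=W_0$.
By Eq.~\eqref{eq:identity}, $W_T$ is a function of $H_T$.
Since $I(W_0;S)=0$, data processing and the chain rule give
\begin{align*}
I(W_T;S)\le I(H_T;S)=\sum_{t=j}^{T-1}I(S;Y_t|H_t)\le\sum_{t=j}^{T-1}I(S,U_t;Y_t|H_t).
\end{align*}
For $t\ge j$, the triple $(S,U_t,H_t)$ is $\mathcal{F}_t$-measurable and thus independent of $\xi_t$.
Given this triple, $Y_t$ has law $\mathcal{N}(U_t,\frac{2\eta}{\beta}\Id)$.
By Eq.~\eqref{eq:facts} with $Q=\mathcal{N}(0,\frac{2\eta}{\beta}\Id)$, the $t$-th term is at most
$\frac{\beta}{4\eta}\E\|U_t\|^2=\frac{\beta\eta}{4}\E\|\frac{D}{\eta K}-G_t\|^2$.
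\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $r\coloneqq\sqrt{b/m}\le R$, and let $w_z$ minimize $f(\cdot,z)$ on the ball $\{\|w\|\le2r\}$.
On the boundary, $\nabla f(w,z)\cdot w\ge3b>0$, so $w_z$ is interior and $\nabla f(w_z,z)=0$.
Dissipativity then forces $\|w_z\|\le r$, and smoothness gives
\begin{align}\label{eq:growth}
\|\nabla f(w,z)\|\le M(\|w\|+r).
\end{align}
Comparing this with Assumption~\ref{asm:diss} as $\|w\|\to\infty$ shows that $m\le M$, so $\eta m\le\eta M\le1/2$.

Assumption~\ref{asm:diss} and Eq.~\eqref{eq:growth} are preserved by averaging over a mini-batch.
Using $2\eta^2M^2\le\eta m$, we get
\begin{align}
\|W_t-\eta G_t\|^2&\le\|W_t\|^2-2\eta(m\|W_t\|^2-b)+2\eta^2M^2(\|W_t\|^2+r^2)\notag\\
&\le(1-\eta m)\|W_t\|^2+3\eta b.\label{eq:drift}
\end{align}
The independent centered noise adds $2\eta d/\beta$ to the second moment, so
$\E\|W_{t+1}\|^2\le(1-\eta m)\E\|W_t\|^2+\eta mR^2$.
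Induction gives $\E\|W_t\|^2\le R^2$, and Eq.~\eqref{eq:growth} gives $\E\|G_t\|^2\le M^2(R+r)^2\le(2MR)^2$.
\end{proof}
This completes the proof of Theorem~\ref{thm:main}, and hence of Theorem~\ref{thm:ff}.

\begin{rem}
The proof also covers any deterministic step sizes $0<\eta_t\le m/(2M^2)$, with $\eta T$ replaced by $\sum_{t<T}\eta_t$.
Take the shortest final block of iterations whose step sizes have sum $\tau\ge1/M$.
If there is none, take the whole run and let $\tau$ be its total step size.
In either case $\tau\le2/M$.
Give iteration $t$ the share $\eta_tD/\tau$ in place of $D/K$.
Its cost in Lemma~\ref{lem:window} becomes $\frac{\beta\eta_t}{4}\E\|D/\tau-G_t\|^2$, and Lemma~\ref{lem:moment} is unchanged.
\end{rem}

\subsection{Additional discussion on stability}\label{sec:stability}
\citet{futami} reach the MI through the KL divergence between runs on two datasets, and they interpret $V_\nabla$ as a measure of gradient stability.
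Our proof bypasses this divergence, but the same change of variables bounds it too.

Fix two datasets $S,S'\in\mathcal{Z}^n$, and let $F'$ be the mini-batch loss on $S'$.
Let $(W_t)$ and $(W'_t)$ be the runs on $S$ and $S'$ with the same initial point, mini-batches, and noise.
With $K$ as in Section~\ref{sec:proof}, define
\begin{align*}
V\coloneqq\max_{T-K\le t<T}\E\|\nabla F(W_t,B_t)-\nabla F'(W_t,B_t)\|^2,\qquad
\Delta\coloneqq W_{T-K}-W'_{T-K}.
\end{align*}
\begin{prop}\label{prop:stability}
Under the hypotheses of Theorem~\ref{thm:main}, for every $T\ge1$,
\begin{align*}
\KL(P_{W_T|S}|P_{W_T|S'})
&\le\frac\beta2\Big(\eta T\wedge\frac2M\Big)\big(V+4M^2\E\|\Delta\|^2\big)\\
&\le16\beta M^2R^2\Big(\eta T\wedge\frac2M\Big).
\end{align*}
\end{prop}
The proof is in Appendix~\ref{app:stability}.
Both $V$ and $\E\|\Delta\|^2$ measure sensitivity to the dataset.
Unlike the constant $c_2$ in Eq.~\eqref{eq:ff}, they vanish when $S=S'$.

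\section{Generalization analysis for the training loss}
When $f$ is also used for evaluation, Assumption~\ref{asm:subg} can fail, because the fluctuations of $f(w,Z)$ may grow with $\|w\|$.
\citet[Corollary~1]{futami} handle this case by showing that the loss is sub-exponential.
A fourth moment is enough for the same rate.
\begin{cor}\label{cor:train}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:diss} hold, with $\E|f(0,Z)|<\infty$ (so that $F_\mu$ is finite) and $\E\|W_0\|^4<\infty$.
Set $R_4^2\coloneqq(\E\|W_0\|^4)^{1/2}\vee\frac{3b+2(d+2)/\beta}{m}$.
For all $\beta>0$, $0<\eta\le\frac{m}{2M^2}$, and $T\in\mathbb{N}$,
\begin{align*}
|\gen(\mu,P_{W_T|S};F)|\le\sqrt{\frac{32\beta M^4R_4^6}{n}\Big(\eta T\wedge\frac2M\Big)}.
\end{align*}
\end{cor}
The proof, given in Appendix~\ref{app:train}, combines Eq.~\eqref{eq:mi} with a version of Theorem~\ref{thm:xr} in which $\sigma_g$ depends on $w$.

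\section{Related studies and discussion}\label{sec:related}
Table~\ref{tab} lists the tools behind the closest results for the discrete algorithm.

\begin{table}[t]
\centering
\caption{Tools used in generalization bounds for SGLD, apart from moment estimates.}
\label{tab}
\smallskip
\small
\begin{tabular}{lp{2.5in}c}
\toprule
Study & Main tools & Bounded in $T$\\
\midrule
\citet{pensia} & Chain rule, Gaussian channel & No\\
\citet{farghly} & Reflection coupling, discretization analysis & Yes\\
\citet{futami} & FP equation, LSI, parametrix, time reversal & Yes\\
\citet{dadi} & Uniform LSI for the iterates, or isoperimetry with regularity of Gaussian convolutions & Yes\\
Theorem~\ref{thm:main} & Chain rule, Gaussian channel, Eq.~\eqref{eq:identity} & Yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Generalization bounds for Langevin algorithms.}
For $K=T$, Lemma~\ref{lem:window} is the argument of \citet{pensia}.
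The time-independent analyses in~\cite{farghly,futami,dadi} compare two runs and show that earlier differences are damped.
For non-convex losses, establishing this damping is the difficult step.
Lemma~\ref{lem:window} makes it unnecessary, since the whole early history is paid for once, through the second moment of $D$.
The results of \citet{dadi} go beyond ours in other respects: they treat R\'enyi divergences, and losses that satisfy an isoperimetric condition without being dissipative.

\citet{harel} gave a very short proof of time-independent bounds for Markov processes with a Gibbs-type stationary law, using the monotonicity of the divergence from that law.
It yields dimension-free bounds for continuous Langevin dynamics.
Applying it to Eq.~\eqref{eq:sgld} would require control of the invariant density of the discrete mini-batch chain, which is in general not $\pi$.
It therefore does not directly give Theorem~\ref{thm:ff}.

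\paragraph{Spreading a shift over time.}
Absorbing a displacement gradually into the noise is the idea behind the coupling of \citet{atw} and the privacy amplification by iteration of \citet{feldman}.
\citet{at} applied it to a final block of iterations and obtained time-independent privacy for convex losses on bounded domains.
\citet{chien} extended their analysis to non-convex losses on bounded domains.
\citet{ac} formulated the general principle as the shifted composition rule, which for the KL divergence needs only mean-square control of the shift.
Our use of a final block is borrowed from these works, and Proposition~\ref{prop:stability} is an instance of their interpolation method.

Our observation is that, for the MI, this method reduces to the identity~\eqref{eq:identity} for a single run.
The reference distribution is pure Gaussian noise, so no shift has to be tracked through a gradient map.
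In particular, the proof of Theorem~\ref{thm:main} uses smoothness only through the growth bound~\eqref{eq:growth}.

\section{Limitations and future work}
Like Theorem~\ref{thm:ff}, our bound concerns the expected error of the last iterate, and it depends on the dimension, here through $R$.
The proof uses the additive form of Eq.~\eqref{eq:sgld}, so it does not apply as written to projected or momentum variants.
It also gives no rate at which the influence of early iterations decays, and no control of the optimization error.
Finally, Lemma~\ref{lem:window} involves only the distance from initialization and the most recent gradients.
Both are observable during training, and it would be useful to know how sharp the lemma is when they are estimated directly.

\appendix

\section{Proof of Proposition~\ref{prop:stability}}\label{app:stability}
Let $j\coloneqq T-K$ and $X_t\coloneqq W_t-\frac{T-t}{K}\Delta$ for $j\le t\le T$.
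Then $X_j=W'_j$, $X_T=W_T$, and $\|X_t-W_t\|\le\|\Delta\|$.
Given $\mathcal{F}_t$, the law of $X_{t+1}$ is $\mathcal{N}(X_t+\Delta/K-\eta G_t,\frac{2\eta}{\beta}\Id)$.
Given the sequence $\mathbf{B}$ of all mini-batches, $(W'_t)$ is a Markov chain with kernels $x\mapsto\mathcal{N}(x-\eta\nabla F'(x,B_t),\frac{2\eta}{\beta}\Id)$.

By data processing, it suffices to bound the KL divergence between the laws of $(\mathbf{B},X_j,\dots,X_T)$ and $(\mathbf{B},W'_j,\dots,W'_T)$.
Expand it by the chain rule.
The initial term is zero because $(\mathbf{B},X_j)=(\mathbf{B},W'_j)$.
By convexity of the KL divergence in its first argument, each later term can only increase when we condition $X_{t+1}$ on $\mathcal{F}_t$ instead of $(\mathbf{B},X_j,\dots,X_t)$.
The Gaussian formula in Eq.~\eqref{eq:facts} now gives
\begin{align*}
\KL(P_{W_T|S}|P_{W_T|S'})\le\frac{\beta\eta}{4}\sum_{t=j}^{T-1}\E\Big\|\frac{\Delta}{\eta K}-\nabla F(W_t,B_t)+\nabla F'(X_t,B_t)\Big\|^2.
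\end{align*}
Either $K=T$ and $\Delta=0$, or $\eta K\ge1/M$, so $\|\Delta\|/(\eta K)\le M\|\Delta\|$.
Smoothness gives $\|\nabla F'(X_t,B_t)-\nabla F'(W_t,B_t)\|\le M\|\Delta\|$.
Each expectation is therefore at most $2V+8M^2\E\|\Delta\|^2$, and $\eta K\le\eta T\wedge\frac2M$ yields the first inequality.

The proof of Lemma~\ref{lem:moment} applies to every fixed dataset.
Together with Eq.~\eqref{eq:growth}, it gives $\E\|\Delta\|^2\le4R^2$ and $V\le16M^2R^2$, which proves the second inequality.\qed

\section{Proofs of Theorem~\ref{thm:xr} and Corollary~\ref{cor:train}}\label{app:train}
\paragraph{From the MI to the generalization error.}
We recall the usual argument, in the form with unequal variances due to \citet{russo2}.
Suppose that Assumption~\ref{asm:subg} holds with $\sigma_g$ replaced by a positive function $\kappa(w)$.
Under $S\sim\mu^n$, the gap $L_\mu(w)-L_S(w)$ is then centered and sub-Gaussian with variance proxy $\kappa(w)^2/n$.
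The Donsker--Varadhan inequality $\E_P\,\phi\le\KL(P|Q)+\log\E_Q\,e^{\phi}$ gives, for all $\lambda\in\mathbb{R}$,
\begin{align*}
\lambda\,\E[L_\mu(w)-L_S(w)\,|\,W=w]\le\KL(P_{S|W=w}|\mu^n)+\frac{\lambda^2\kappa(w)^2}{2n}.
\end{align*}
Optimizing over $\lambda$ bounds the absolute value of the conditional expectation by $\kappa(w)\sqrt{2\KL(P_{S|W=w}|\mu^n)/n}$.
Since $\E\,\KL(P_{S|W}|\mu^n)=I(W;S)$, the Cauchy--Schwarz inequality yields
\begin{align}\label{eq:unequal}
|\gen(\mu,P_{W|S};L)|\le\sqrt{\frac{2\,\E[\kappa(W)^2]\,I(W;S)}{n}}.
\end{align}
Theorem~\ref{thm:xr} is the case $\kappa\equiv\sigma_g$.

\paragraph{Fourth moment.}
For $a\in\mathbb{R}^d$, $v>0$, and $\xi\sim\mathcal{N}(0,\Id)$,
\begin{align*}
\E\|a+\sqrt v\,\xi\|^4=(\|a\|^2+dv)^2+4v\|a\|^2+2dv^2\le\big(\|a\|^2+(d+2)v\big)^2.
\end{align*}
Apply this conditionally on $\mathcal{F}_t$, with $a=W_t-\eta G_t$ and $v=2\eta/\beta$.
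Eq.~\eqref{eq:drift} and the triangle inequality in $L^2$ give
\begin{align*}
(\E\|W_{t+1}\|^4)^{1/2}\le(1-\eta m)(\E\|W_t\|^4)^{1/2}+\eta mR_4^2.
\end{align*}
By induction, $\E\|W_t\|^4\le R_4^4$ for all $t$.

\paragraph{Proof of Corollary~\ref{cor:train}.}
Take $l(w,z)\coloneqq f(w,z)-f(0,z)$.
It has the same expected generalization error as $f$, because $\E[F_\mu(0)-F_S(0)]=0$.
Integrating Eq.~\eqref{eq:growth} along the segment from $0$ to $w$ gives
\begin{align*}
|l(w,z)|\le M\big(\tfrac12\|w\|^2+r\|w\|\big)\le M(\|w\|^2+r^2)\eqqcolon\kappa(w).
\end{align*}
By Hoeffding's lemma, $l(w,Z)$ is sub-Gaussian with variance proxy $\kappa(w)^2$.
Since $r\le R\le R_4$, we have $\E[\kappa(W_T)^2]\le4M^2R_4^4$.
Substituting this bound and Eq.~\eqref{eq:mi} into Eq.~\eqref{eq:unequal} proves the corollary.\qed

\end{document}
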